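# Sample size thresholds and risk bounds for the partial-isotropy core covariance model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood estimation in the partial-isotropy core covariance model for $p_1\times p_2$ matrix-variate data. Here $p_1\ge p_2\ge2$, $p=p_1p_2$, and the rank $r$ satisfies $p_1/p_2+p_2/p_1<r<p$. Sung (2025) proposed the maximum likelihood estimator, called PICSE, and supported it by simulation. We prove that it exists almost surely, boundary parameters being allowed, once the sample size $n$ exceeds an absolute constant times $r$. For Gaussian data with any positive definite covariance, its risk in Rényi divergence of order $1/2$ is then at most a constant times the sum of $pr/n$ and the Kullback–Leibler distance to the model. No condition on eigenvalues or on the shrinkage weight is needed. The sample size is optimal, since every estimator has infinite worst-case risk when $n\le r$. The rate is minimax when $r=O(p_1/p_2)$ or $n\ge p$. Without the core constraint, at least $rp_1/(2p_2)$ observations are needed when $p_2\le r\le p_2^2$. Finally, if $p_2>2(\lceil p_1/p_2\rceil+1)r$, the threshold for almost sure existence is $r+1$ or $r+2$, and it is $r+1$ for square matrices.

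**Keywords:** core covariance matrix; Kronecker-core decomposition; maximum likelihood threshold; minimax risk; oracle inequality; Thompson metric

## 1 Introduction

The covariance of a $p_1\times p_2$ random matrix has order $p^2$ parameters, where $p=p_1p_2$, and its unstructured maximum likelihood estimator (MLE) requires $n\ge p$ observations. The separable model $\Sigma=\Sigma_2\otimes\Sigma_1$ avoids this requirement, and it is well understood from two sides. On the algebraic side, Derksen and Makam (2021), building on Soloveychik and Trushin (2016) and Drton et al. (2021), determined when its MLE exists. On the statistical side, Franks et al. (2021) proved error bounds that are free of condition numbers and optimal up to logarithmic factors. He and Cheng (2026) sharpened the sample size requirement for tensors. These error bounds assume that $\Sigma$ is separable.

To move beyond separability, Hoff et al. (2023) wrote every covariance matrix as $K^{1/2}CK^{1/2}$, with $K$ separable and $C$ a *core*. They asked how a low-dimensional structure on $C$ could be used in estimation. Sung (2025) described the geometry of fixed-rank cores and introduced the partial-isotropy core covariance model
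$$
Y_1,\dots,Y_n\overset{i.i.d.}{\sim}N_{p_1\times p_2}(0,\Sigma),\qquad \Sigma=K^{1/2}\big((1-\lambda)AA^\top+\lambda I_p\big)K^{1/2},\tag{1.1}
$$
where $A\in\mathbb R^{p\times r}$ and $AA^\top$ is a core. Throughout, we assume that $p_1\ge p_2\ge 2$ and $p_1/p_2+p_2/p_1<r<p$.

Let $\mathcal P_r$ be the set of matrices $\Sigma$ in (1.1) with $\lambda\in(0,1]$. We include $\lambda=1$, decomposable cores and cores of smaller rank, which makes the model closed. The partial-isotropy core shrinkage estimator (PICSE) is any minimizer over $\mathcal P_r$ of
$$
\ell(\Sigma)=\operatorname{tr}(\Sigma^{-1}S)+\log|\Sigma|,
$$
where $S$ is the sample covariance matrix.

PICSE is meant for $n$ much smaller than $p$. To our knowledge, it was not known whether it exists in that regime or how accurate it is. The closest result is that of Sung and Hoff (2025), who show that the separable component of $S$ converges under partial isotropy when $n$ is proportional to $p$. The difficulty is that $\mathcal P_r$ is non-compact and singular, and that the geodesic convexity behind the separable theory is unavailable.

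We make three contributions. The first is a risk bound at a sample size that depends only on the rank. Let $D$ be the Rényi divergence of order $1/2$ between centered normal laws. If $n\ge\kappa_0r$, then PICSE exists almost surely, and for Gaussian data with an arbitrary covariance $\Sigma_0\succ0$,
$$
\mathbb E\,D(\Sigma_0,\hat\Sigma)\le\kappa_1\Big(\inf_{\Sigma\in\mathcal P_r}\mathrm{KL}(\Sigma_0\|\Sigma)+\frac{pr}{n}\Big).\tag{1.2}
$$
The constants $\kappa_0,\kappa_1$ are absolute. Within the model, the risk per coordinate is thus $O(r/n)$, uniformly in $K$, $A$, $\lambda$ and the dimensions. Versions of (1.2) hold for approximate maximizers, for non-Gaussian or dependent data, and for a rank chosen by penalized likelihood.

The second contribution is a set of lower bounds. For $n\le r$, every estimator has infinite worst-case risk on $\mathcal P_r$. The rate $pr/n$ cannot be improved when $r=O(p_1/p_2)$, which includes bounded $r$, or when $n\ge p$.

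We also show that both distinctive features of PICSE matter. If the core constraint on $A$ is dropped and $p_2\le r\le p_2^2$, the required sample size rises to at least $rp_1/(2p_2)$. If $K$ is fixed at the separable component of $S$, then for $p_1=p_2+1$ and $r,n\le p/8$ the worst-case risk is at least of order $p$. This applies to the ad hoc estimator that Sung (2025) compares with PICSE.

The third contribution is the existence threshold for small rank. Let $q=\lceil p_1/p_2\rceil$ and $p_2>2(q+1)r$. Then PICSE almost surely fails to exist for $n\le r$ and exists for $n\ge r+2$. It also exists for $n=r+1$ if $p_1=p_2$ or $qp_2-p_1\ge qr$. This is the threshold of probabilistic principal component analysis (Tipping and Bishop, 1999), so in these cases the unknown Kronecker factors cost no additional observation.

The proof of (1.2) follows the classical route from entropy bounds to likelihood ratio inequalities (Barron and Cover, 1991; Wong and Shen, 1995; van de Geer, 2000; Zhang, 2006). The new ingredient is geometric. Around any of its points, the covering numbers of $\mathcal P_r$ grow exponentially in the radius at a rate $O(r)$, and this rate determines the sample size.

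### 1.1 Organization

Section 2 collects preliminaries. Section 3 bounds the covering numbers of $\mathcal P_r$, and Section 4 derives (1.2). Section 5 gives the lower bounds and Section 6 the existence threshold. Section 7 states what remains open. Proofs not given in the main text are in Appendix A.

### 1.2 Notations

- $\mathcal S_m^{++}$ is the cone of $m\times m$ positive definite matrices, and $\mathcal S^{++}_{p_1,p_2}$ is the set of separable ones.
- $\mathcal S^+_{\le h}$ is the set of positive semi-definite matrices of rank at most $h$, with size given by the context.
- $|M|$ is the determinant, and $\|M\|_2$, $\|M\|_F$, $\|M\|_*$ are the spectral, Frobenius and nuclear norms.
- The columns of $A\in\mathbb R^{p\times h}$ are identified with matrices $A_1,\dots,A_h\in\mathbb R^{p_1\times p_2}$.
- $\mathbb P_\Sigma$ is the law of $n$ independent $N_{p_1\times p_2}(0,\Sigma)$ matrices. $\mathrm{KL}(\Sigma\|\Sigma')$ refers to one observation.
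- $\kappa$ is an absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le\kappa b$.

## 2 Preliminaries

### 2.1 Kronecker-core decomposition

A matrix $C=AA^\top$ is a core if $\sum_iA_iA_i^\top=p_2I_{p_1}$ and $\sum_iA_i^\top A_i=p_1I_{p_2}$. For $M\succeq0$, consider the function
$$
K\in\mathcal S^{++}_{p_1,p_2}\mapsto\operatorname{tr}(K^{-1}M)+\log|K|,\tag{2.1}
$$
and write $k(M)$ for its minimizer when this is unique. We use three known facts.

**(F1)** $K$ minimizes (2.1) if and only if $K^{-1/2}MK^{-1/2}$ is a core. The map $k$ is well defined and continuous on $\mathcal S_p^{++}$ (Hoff et al., 2023).

**(F2)** If $h>p_1/p_2+p_2/p_1$, then $k(LL^\top)$ is well defined for almost every $L\in\mathbb R^{p\times h}$ (Derksen and Makam, 2021).

**(F3)** The function (2.1) is geodesically convex (Wiesel, 2012). Hence, if its minimizer is unique, its sublevel sets are compact, and the minimizers for $M'\to M$ converge to $k(M)$. For a core $M=AA^\top$, the minimizer $I_p$ is unique if and only if the only symmetric $V,W$ with $VA_i=A_iW$ for all $i$ are scalar.

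The last statement follows by diagonalizing $V$ and $W$ along the geodesic $e^{-sW}\otimes e^{sV}$.

A matrix $\Sigma$ belongs to $\mathcal P_r$ exactly when the $p-r$ smallest eigenvalues of its core coincide (see Sung, 2025, Section 2.1). So $\mathcal P_r$ is a closed cone in $\mathcal S_p^{++}$, invariant under congruence by non-singular Kronecker products.

For $M=BB^\top$ and a $p_2\times p_2$ matrix $Q\succeq0$, define the weighted partial trace
$$
\rho(M,Q)=\frac1{p_2}\sum_iB_iQB_i^\top .
$$
It is additive and monotone in each argument, and its rank is at most $p_2\operatorname{rank}M$.

**Lemma 2.1.** *Let $C=AA^\top$ be a core.*

*(a) $C\preceq p_2^2I_p$.*

*(b) If $P$ is an orthogonal projection of corank $b$, then $\rho(C,P)$ has at most $2bp_1/p_2$ eigenvalues below $1/2$.*

*(c) $\dim\sum_iA_iV\ge(p_1/p_2)\dim V$ for every subspace $V\subset\mathbb R^{p_2}$.*

**Proof.** For a unit vector $z$, the matrix $B=\sum_i z_iA_i$ has rank at most $p_2$ and satisfies $BB^\top\preceq p_2I$. This gives (a). For (b), note that $I-\rho(C,P)=\rho(C,I-P)\succeq0$ has trace $bp_1/p_2$. For (c), put $U=\sum_iA_iV$. Then $p_1\dim V=\sum_i\|A_iP_V\|_F^2\le\sum_i\|P_UA_i\|_F^2=p_2\dim U$. ∎

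### 2.2 Distances on the positive definite cone

Let $\gamma_1\ge\dots\ge\gamma_p$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. The Rényi divergence of order $1/2$ is
$$
D(\Sigma,\Sigma')=\log\Big|\frac{\Sigma+\Sigma'}2\Big|-\frac12\log|\Sigma\Sigma'|=\sum_j\log\cosh\Big(\frac{\log\gamma_j}2\Big).
$$
It is at most $\mathrm{KL}(\Sigma\|\Sigma')$, and $\sqrt D$ is a metric (Sra, 2016). For nearby matrices, $8D$ is asymptotic to the squared affine-invariant distance.

The Thompson metric is $\delta(\Sigma,\Sigma')=\max_j|\log\gamma_j|$. It is invariant under congruence and inversion, and it does not increase when one positive semi-definite matrix is added to both arguments. We write $\mathcal N(\mathcal T,\epsilon)$ for the number of Thompson balls of radius $\epsilon$ needed to cover $\mathcal T$. Since $\log\cosh z\ge|z|-1$,
$$
\delta(\Sigma,\Sigma')\le2D(\Sigma,\Sigma')+2,\qquad\sum_j|\log\gamma_j|\le2D(\Sigma,\Sigma')+2p.\tag{2.2}
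$$

**Lemma 2.2.** *Let $\Sigma\in I+\mathcal S^+_{\le h}$ and $\Sigma'\in K+\mathcal S^+_{\le h}$, with $K\succ0$ and $h$ an integer. If $f$ is even, non-decreasing on $[0,\infty)$ and zero at $0$, then*
$$
\sum_{h<j\le p-h}f(\log\lambda_j(K))\le\sum_jf(\log\gamma_j).
$$

**Proof.** Weyl's inequalities give $\gamma_{j+h}\le\lambda_j(K)\le\gamma_{j-h}$. Use the upper bound when $\lambda_j(K)>1$ and the lower bound when $\lambda_j(K)<1$. ∎

### 2.3 Algebraic geometry

By Warren (1968), $m\ge d$ real polynomials of degree at most two in $d$ variables realize at most $(8em/d)^d$ sign patterns in $\{\pm1\}^m$. We need the following consequence, in which the ambient dimension does not appear. Related bounds are given by Zhang and Kileel (2023).

**Lemma 2.3.** *Let $F$ be a polynomial map of degree at most two from $\mathbb R^d$ to a Euclidean space, and let $0<\epsilon\le1$. The part of $F(\mathbb R^d)$ inside a ball of radius $R$ is covered by $(e/\epsilon)^{\kappa d}$ balls of radius $\epsilon R$.*

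**Proof.** See Appendix A.1. ∎

## 3 Covering numbers of $\mathcal P_r$

The matrices $I+svv^\top$ with unit $v$ lie within divergence $O(\log s)$ of $I$, yet about $s^{(p-1)/2}$ Thompson balls are needed to cover them. This growth is harmless for the likelihood, because an overestimated variance need not be located accurately. We therefore cover sums of precision matrices. For a model $\mathcal M\subset\mathcal S_p^{++}$ and $\Sigma\in\mathcal M$, put
$$
\mathcal T_{\mathcal M}(\Sigma,t)=\{\Sigma^{-1}+\Sigma'^{-1}:\ \Sigma'\in\mathcal M,\ D(\Sigma,\Sigma')\le t\}.
$$
In this section, $T=2t+2p$ and $0<\epsilon\le1$. We begin with three ancillary results.

**Lemma 3.1.** *(a) Fix an $m\times m$ matrix $B\succeq0$. The set of matrices $X=B+NN^\top$ with $N\in\mathbb R^{m\times h}$, $X\preceq I$ and $|X|\ge e^{-u}$ satisfies*
$$\log\mathcal N(\cdot,\epsilon)\le mh\log(16/\epsilon)+hu/2.$$

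*(b) The set of $X\in\mathcal S_m^{++}$ with $\|\log X\|_*\le u$ satisfies $\log\mathcal N(\cdot,\epsilon)\lesssim m^2\log(e/\epsilon)+mu$.*

**Lemma 3.2.** *Let $r\le p/32$, $\Sigma\in I+\mathcal S^+_{\le r}$ and $\Sigma'\in K+\mathcal S^+_{\le r}$, with $K$ separable and $D(\Sigma,\Sigma')\le t$. There are a factorization $K=K_2\otimes K_1$ and orthogonal projections $P_1,P_2$ commuting with $K_1,K_2$, of coranks at most $8r/p_2$ and $8r/p_1$, such that*
$$
\|P_1\log K_1\|_*\le4T/p_2,\qquad\|P_2\log K_2\|_*\le22T/p_1 .
$$

Lemma 3.2 says nothing about $K_1$ on the kernel of $P_1$. There $K_1$ may be almost zero while the low-rank term supplies the variance, as in the Heywood cases of factor analysis. Locating these directions freely in $\mathbb R^{p_1}$ would give a growth rate of order $rp_1/p_2$. The next lemma shows that the core constraint confines them by means of an $r\times r$ matrix.

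**Lemma 3.3.** *In Lemma 3.2, suppose also that $r\le p/96$ and*
$$
\Sigma=I+(\tau-1)AA^\top,\qquad\Sigma'=K^{1/2}\big(I+(\tau'-1)A'A'^\top\big)K^{1/2},\tag{3.1}
$$
*where $\tau,\tau'\ge1$, $A,A'\in\mathbb R^{p\times r}$, and $AA^\top$ and $A'A'^\top$ are cores. Put $w=p_2T/p_1$. Then there is $H\succeq I_r$ with $\log|H|\le2T$ and*
$$
K_1\succeq e^{-\kappa w}\rho(AH^{-1}A^\top,P_2).
$$

The three lemmas are proved in Appendix A.2. They lead to the main result of this section.

**Theorem 3.4.** *For every $\Sigma\in\mathcal P_r$, $t>0$ and $0<\epsilon\le1$,*
$$
\log\mathcal N\big(\mathcal T_{\mathcal P_r}(\Sigma,t),\epsilon\big)\lesssim r(p+t)\log(e/\epsilon).
$$

**Sketch of Proof.** By invariance we may assume (3.1). We move the uncontrolled part of $K_2$ into the low-rank term, and we discretize $H$ and the controlled parts of $K_1$ and $K_2$. Lemma 3.3 then gives a fixed upper bound for the relevant part of $K_1^{-1}$, with log-determinant $O(p_2T)$. The remaining unknown part of $K_1^{-1}$ has rank $O(r/p_2)$, so Lemma 3.1(a) discretizes it at cost $O(rT)$. A last use of Lemma 3.1(a) handles the low-rank term. The complete proof is in Appendix A.2. ∎

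## 4 Risk of PICSE

We first give a result for general Gaussian models. The dimension of the model governs the error, and the growth rate of its covering numbers governs the sample size.

**Proposition 4.1.** *Let $\Sigma\in\mathcal M\subset\mathcal S_p^{++}$. Suppose that the inverses of the elements of $\mathcal M$ lie in the image of a polynomial map of degree at most two on $\mathbb R^d$, and that*
$$
\log\mathcal N\big(\mathcal T_{\mathcal M}(\Sigma,t),\epsilon\big)\le(d+\nu t)\log(e/\epsilon)\qquad(t>0,\ 0<\epsilon\le1).
$$
*Define $\Xi=\sup_{\Sigma'\in\mathcal M}\{D(\Sigma,\Sigma')-\ell(\Sigma')+\ell(\Sigma)\}$. There is an absolute constant $\kappa$ such that, if $n\ge\kappa\nu$, then $\mathbb E_\Sigma\,e^{n\Xi/32}\le e^{\kappa d}$.*

**Proof.** Let $W=\Sigma^{-1/2}S\Sigma^{-1/2}$ and $\mathcal L(M)=\operatorname{tr}((M-I)W)-\log|M|$. To each $\Sigma'$ associate the midpoint $M=(I+\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2})/2$. Direct calculation gives
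$$
\ell(\Sigma')-\ell(\Sigma)=2\mathcal L(M)+2D(\Sigma,\Sigma').\tag{4.1}
$$
We show that, for $t$ at least a large constant times $d/n$,
$$
\mathbb P_\Sigma\big(\mathcal L(M)\le-t/4\text{ for some }\Sigma'\in\mathcal M\text{ with }D(\Sigma,\Sigma')\le t\big)\le e^{-nt/16}.\tag{4.2}
$$

*Partition.* Fix a small constant $\epsilon_0\le1/2$. Split these midpoints into $e^{O(d+\nu t)}$ classes of Thompson diameter at most $\epsilon_0$. Every such midpoint satisfies
$$
\|I-M^{-1}\|_F^2=\sum_j\tanh^2(\tfrac12\log\gamma_j)\le2t .
$$
If $M,M_0$ are in one class and $R=M^{1/2}M_0^{-1/2}$, then
$$
M_0^{-1/2}MM_0^{-1/2}-I=R^\top(I-M^{-1})R-(I-M_0^{-1}),
$$
which has Frobenius norm at most $4\sqrt t$. These matrices lie in the image of a polynomial map of degree at most two. By Lemma 2.3, each class splits into $e^{O(d)}$ cells with the following property. For a fixed $M_1$ in the cell and every $M$ in it, $\Delta=M_1^{-1/2}MM_1^{-1/2}-I$ satisfies $\|\Delta\|_2\le2\epsilon_0$ and $\|\Delta\|_F\le2\epsilon_0\sqrt t$.

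*One cell.* Let $\mathbb Q$ be the law under which the vectors $\Sigma^{-1/2}\operatorname{vec}(Y_i)$ are i.i.d. $N(0,M_1^{-1})$. Then $d\mathbb P_\Sigma/d\mathbb Q=e^{n\mathcal L(M_1)/2}$. Under $\mathbb Q$, the matrix $W_1=M_1^{1/2}WM_1^{1/2}$ is the sample covariance of standard normal vectors. Since $\log|I+\Delta|\le\operatorname{tr}\Delta$,
$$
\mathcal L(M)-\mathcal L(M_1)\ge-V,\qquad V:=\sup_\Delta|\operatorname{tr}(\Delta(W_1-I))|.
$$
Hence the cell contributes at most $e^{-nt/8}\,\mathbb E_{\mathbb Q}e^{nV/2}$ to (4.2).

Bernstein's inequality shows that, for each symmetric $\Delta$ and $v>0$,
$$
|\operatorname{tr}(\Delta(W_1-I))|\lesssim\|\Delta\|_F\sqrt{v/n}+\|\Delta\|_2\,v/n
$$
with $\mathbb Q$-probability at least $1-2e^{-v}$. We apply the chaining bound for such mixed tails (Dirksen, 2015, Theorem 3.5). It bounds the supremum by a constant times the sum of the same expression, evaluated at the two diameters, and the entropy integrals
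$$
n^{-1/2}\int\sqrt{\log N_F(\epsilon)}\,d\epsilon+n^{-1}\int\log N_2(\epsilon)\,d\epsilon .
$$
Here $N_F$ and $N_2$ are the covering numbers of the set of matrices $\Delta$ in the two norms. The first integral is $O(\sqrt{dt})$ by Lemma 2.3, and the second is $O(d+\nu t)$ by hypothesis. So for $v\ge1$, with $\mathbb Q$-probability at least $1-e^{-v}$,
$$
V\le\kappa'\Big(\sqrt{\frac{dt}n}+\frac{d+\nu t}n+\epsilon_0t+\frac{\epsilon_0v}n\Big),
$$
where $\kappa'\ge1$ does not depend on $\epsilon_0$. Take $\epsilon_0=1/(16\kappa')$, integrate the tail, and sum over the cells. The probability in (4.2) is at most
$$
\exp\big(-nt/8+nt/32+O(\sqrt{ndt}+d+\nu t)\big).
$$
This proves (4.2) when $n/\nu$ and $nt/d$ are large.

*Conclusion.* If $\Xi>u$, then by (4.1) some $\Sigma'$ has $-2\mathcal L(M)>u+D(\Sigma,\Sigma')$. The event in (4.2) then occurs with $t=2^ku$ for some $k\ge1$. Thus $\mathbb P_\Sigma(\Xi>u)\le e^{-nu/16}$ for $u\ge\kappa d/n$, and the claim follows. ∎

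The inverse of an element of $\mathcal P_r$ has the form $G_2\otimes G_1-NN^\top$. This is quadratic in $p_1^2+p_2^2+pr\le2pr$ variables. By Theorem 3.4, Proposition 4.1 applies with $d=O(pr)$ and $\nu=O(r)$.

**Theorem 4.2.** *There are absolute constants $\kappa_0,\kappa_1$ such that the following hold whenever $n\ge\kappa_0r$. Let $(Y_1,\dots,Y_n)$ have any joint law $\mathbb P$ with a Lebesgue density.*

*(a) PICSE exists almost surely.*

*(b) Let $\Sigma\in\mathcal P_r$ and $\zeta\ge0$. If an estimator $\hat\Sigma\in\mathcal P_r$ satisfies $\ell(\hat\Sigma)\le\ell(\Sigma)+\zeta$, then*
$$
\mathbb E_{\mathbb P}D(\Sigma,\hat\Sigma)\le\zeta+\kappa_1\frac{pr+\mathrm{KL}(\mathbb P\|\mathbb P_\Sigma)}n .
$$

*(c) If $\mathbb P=\mathbb P_{\Sigma_0}$ with $\Sigma_0\in\mathcal S_p^{++}$, then PICSE satisfies (1.2).*

**Proof.** We have $\Xi<\infty$ almost surely under $\mathbb P_\Sigma$, and hence under $\mathbb P$. So every sublevel set of $\ell$ on $\mathcal P_r$ is bounded in $D$. It is compact by (2.2) and the closedness of $\mathcal P_r$, which proves (a).

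For (b), note that $D(\Sigma,\hat\Sigma)\le\zeta+\Xi$. The Donsker–Varadhan inequality gives
$$
\mathbb E_{\mathbb P}[n\Xi/32]\le\mathrm{KL}(\mathbb P\|\mathbb P_\Sigma)+\log\mathbb E_\Sigma e^{n\Xi/32}.
$$
For (c), apply (b) with $\zeta=0$ and use $D(\Sigma_0,\hat\Sigma)\le2\,\mathrm{KL}(\Sigma_0\|\Sigma)+2D(\Sigma,\hat\Sigma)$. ∎

Part (b) also covers optimization over the smooth parameter space of Sung (2025), provided that the output comes within $\zeta$ of the likelihood criterion at $\Sigma$. That work takes the rank as known. The rank can be selected from the data.

**Corollary 4.3.** *Let $(\hat r,\hat\Sigma)$ minimize $\ell(\Sigma)+\kappa_2pr/n$ over admissible ranks $r\le n/\kappa_0$ and $\Sigma\in\mathcal P_r$, where $\kappa_2$ is a sufficiently large absolute constant. Then $\hat\Sigma$ satisfies (1.2) for all such $r$ simultaneously, with a larger $\kappa_1$.*

**Proof.** Fix $\Sigma\in\mathcal P_r$. For $r'\ge r$ in the stated range, let $\Xi_{r'}$ be the supremum in Proposition 4.1 over $\mathcal P_{r'}$. Put $\Xi^*=\max_{r'\ge r}(\Xi_{r'}-\kappa_2pr'/n)$. For large $\kappa_2$ we have $\mathbb E_\Sigma e^{n\Xi^*/32}\le\sum_{r'}e^{-pr'}\le1$. The models are nested, so
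$$
D(\Sigma,\hat\Sigma)\le\ell(\hat\Sigma)-\ell(\Sigma)+\Xi^*+\kappa_2p(r+\hat r)/n\le\Xi^*+2\kappa_2pr/n .
$$
Conclude as in Theorem 4.2. ∎

## 5 Lower bounds

Write
$$
\mathcal R_n(\mathcal M)=\inf_{\tilde\Sigma}\sup_{\Sigma\in\mathcal M}\mathbb E_\Sigma D(\Sigma,\tilde\Sigma),
$$
where the infimum is over all positive definite estimators.

**Theorem 5.1.** *(a) If $n\le r$, then $\mathcal R_n(\mathcal P_r)=\infty$.*

*(b) If $n>r$, then $\mathcal R_n(\mathcal P_r)\gtrsim p_1^2/n+r\min(1,p/n)$.*

*Consequently, if $n\ge\kappa_0r$ and either $r=O(p_1/p_2)$ or $n\ge p$, then $\mathcal R_n(\mathcal P_r)\asymp pr/n$ and PICSE attains this rate.*

The next result concerns the model obtained by dropping the core constraint, $\mathcal Q_r=\mathcal S^{++}_{p_1,p_2}+\mathcal S^+_{\le r}$.

**Proposition 5.2.** *If $p_2\le r\le p_2^2$ and $n<rp_1/(2p_2)$, then $\mathcal R_n(\mathcal Q_r)=\infty$.*

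For example, let $p_1=p_2^2$ and $r=2p_2$. Then $O(p^{1/3})$ observations suffice for $\mathcal P_r$, whereas $\mathcal Q_r$ requires $p^{2/3}$.

Finally, we consider estimators that take their separable part from $S$.

**Proposition 5.3.** *Let $p_1=p_2+1\ge5$ and $n\ge3$. Suppose that $\tilde\Sigma\in\tilde w\,k(S)+\mathcal S^+_{\le p/8}$, where $\tilde w>0$ may depend on the data. Then*
$$
\sup_{\Sigma\in\mathcal P_3}\mathbb E_\Sigma D(\Sigma,\tilde\Sigma)\gtrsim p\min(1,p/n).
$$

This class contains the Kronecker MLE and, for $r\le p/8$, the ad hoc estimator of Sung (2025). For $n\le p/8$ it also contains the core shrinkage estimator of Hoff et al. (2023). In this example their risk per coordinate does not vanish unless $n/p\to\infty$, whereas that of PICSE with $r=3$ is $O(1/n)$.

The three results are proved in Appendix A.3.

## 6 Sample size threshold for the existence of PICSE

Theorems 4.2 and 5.1 determine the required sample size up to a constant factor. For small ranks, the existence threshold can be located to within one observation.

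**Theorem 6.1.** *Let $q=\lceil p_1/p_2\rceil$, and let the data have a Lebesgue density.*

*(a) If $n\le r$, then $\ell$ is almost surely unbounded below on $\mathcal P_r$.*

*(b) If $p_2>2(q+1)r$, then PICSE exists almost surely for all $n\ge r+2$.*

*(c) If, in addition, $p_1=p_2$ or $qp_2-p_1\ge qr$, then PICSE exists almost surely for $n=r+1$.*

**Sketch of Proof.** Suppose that $\ell$ stays bounded along a divergent sequence. Then $|K|\to0$, and the low-rank term absorbs all but a bounded part of the whitened data. The combinations of observations that stay bounded must have a large zero block in the limit, and a dimension count shows that there are at most $q$ of them. The normalized low-rank term converges to a core, so Lemma 2.1(c) forces the growing combinations to have entries in the least amplified columns. This produces a second pattern of zeros, which a further dimension count excludes. The complete proof is in Appendix A.4. ∎

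## 7 Concluding remarks

We have shown that the partial-isotropy core model can be fitted by maximum likelihood from a number of observations proportional to its rank, uniformly over its parameter space. The defining equations of a core enter through Lemma 3.3, and Proposition 5.2 shows that they cannot be dropped in general.

Three questions remain open. First, the bounds in (1.2) and Theorem 5.1(b) do not match when $r\gg p_1/p_2$ and $n\ll p$. Second, Theorem 6.1 does not decide between $r+1$ and $r+2$ for non-square formats in which $p_1$ equals or lies just below a multiple of $p_2$. For larger ranks we know the threshold only up to a constant factor. Third, our results concern estimators that nearly maximize the likelihood. We have not shown that the alternating algorithm of Sung (2025) finds one.

## A Deferred proofs

### A.1 Proof of the result from Section 2

**Proof of Lemma 2.3.** Assume that the ball is the unit ball, and take $N\ge2$ points $x_i=F(\theta_i)$ in it at mutual distances at least $\epsilon$. The angles between the vectors $(x_i,1)$ are at least $\epsilon/\kappa$. Hence, with positive probability, $m=\max(d,\lceil\kappa\epsilon^{-1}\log N\rceil)$ independent Gaussian linear forms give them distinct sign patterns.

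Composed with $\theta\mapsto(F(\theta),1)$, these forms are polynomials of degree at most two. So $z=d^{-1}\log N$ satisfies $z\le\log(\kappa(1+z/\epsilon))$, and therefore $z\lesssim\log(e/\epsilon)$. A maximal separated set is the required net. ∎

### A.2 Proofs of the results from Section 3

**Proof of Lemma 3.1.** (a) Let $X_j=B+N_jN_j^\top$ be points of the set at mutual distances greater than $\epsilon$. Let $\mathbb B$ be the spectral unit ball of $\mathbb R^{m\times h}$. If $N\in N_j+(\epsilon/8)X_j^{1/2}\mathbb B$, then for every $v$,
$$
\big|(v^\top(B+NN^\top)v)^{1/2}-(v^\top X_jv)^{1/2}\big|\le(\epsilon/8)(v^\top X_jv)^{1/2}.
$$
Hence $\delta(B+NN^\top,X_j)\le\epsilon/2$, and the sets $N_j+(\epsilon/8)X_j^{1/2}\mathbb B$ are disjoint. They lie in $2\mathbb B$, and each has volume at least $(\epsilon/8)^{mh}e^{-hu/2}\operatorname{vol}\mathbb B$. Comparing volumes proves (a).

(b) The matrix $Z=(I+X)^{-1}\preceq I$ has $|Z|\ge e^{-u-m}$. Cover these matrices at radius one, using (a) with $B=0$ and $h=m$. If $\delta(Z,Z_0)\le1$, then $e^{-1}Z_0^{1/2}XZ_0^{1/2}\preceq I$, and its determinant is at least $e^{-2u-3m}$. Apply (a) again for each $Z_0$. ∎

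**Proof of Lemma 3.2.** Let $e^{x_i}$ and $e^{y_j}$ be the eigenvalues of $K_1$ and $K_2$. By Lemma 2.2 and (2.2), there is a set $E$ of $2r$ cells $(i,j)$ with $\sum_{(i,j)\notin E}|x_i+y_j|\le T$.

Call a row or column good if at most a quarter of its cells lie in $E$. At most $8r/p_2\le p_1/4$ rows and at most $8r/p_1\le p_2/4$ columns are not good. Let $P_1,P_2$ project onto the eigenvectors with good indices.

Put $R_i=\sum_{j:(i,j)\notin E}|x_i+y_j|$, and let $i_0$ be a good row minimizing $R_i$. Rescale the two factors so that $x_{i_0}=0$. Any good row $i$ shares with $i_0$ at least $p_2/2$ columns in which neither cell is in $E$. So $|x_i|\le4R_i/p_2$, which gives the first bound.

In the same way, $\sum_{j\text{ good}}|y_j-y_{j_0}|\le4T/p_1$ for some good column $j_0$. At least $9p/16-2r\ge p/2$ cells outside $E$ have both indices good. Summing
$$
|y_{j_0}|\le|x_i+y_j|+|x_i|+|y_j-y_{j_0}|
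$$
over these cells gives $|y_{j_0}|\le18T/p$. The second bound follows. ∎

**Proof of Lemma 3.3.** Note that $w\ge T/p_1$ and $w\ge2p_2^2$. We first show that $\tau'\le e^{\kappa w}\tau$.

Let $C'=K^{-1/2}\Sigma'K^{-1/2}/\tau'$, which is a core. Since $K_2\succeq e^{-22w}P_2$,
$$
\rho(\Sigma',I)=\tau'K_1^{1/2}\rho(C',K_2)K_1^{1/2}\succeq\tau'e^{-22w}K_1^{1/2}\rho(C',P_2)K_1^{1/2}.
$$
By Lemma 3.2, at most $8r/p_2+p_1/4$ eigenvalues of $K_1$ are below $e^{-16T/p}$. By Lemma 2.1(b), at most $16r/p_2$ eigenvalues of $\rho(C',P_2)$ are below $1/2$. As $24r/p_2\le p_1/4$, at least $p_1/2$ eigenvalues of $\rho(\Sigma',I)$ are at least $\tau'e^{-\kappa w}$.

On the other hand, (2.2) shows that at most $p_1/(3p_2)$ of the $\gamma_j$ exceed $e^{3w}$. Thus $\Sigma'\preceq e^{3w}\Sigma+M$ with $M\in\mathcal S^+_{\le p_1/(3p_2)}$. Because $\rho(\Sigma,I)=\tau I$, at most $p_1/3$ eigenvalues of $\rho(\Sigma',I)$ exceed $e^{3w}\tau$. This proves $\tau'\le e^{\kappa w}\tau$.

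Now put $F=\sqrt\tau A/p_2$ and $H=I_r+F^\top\Sigma'^{-1}F$. Lemma 2.1(a) gives $FF^\top\preceq\Sigma$, so
$$
\log|H|\le\sum_j\log(1+1/\gamma_j)\le2T .
$$
The definition of $H$ gives $FH^{-1}F^\top\preceq\Sigma'$. Since $C'$ is a core,
$$
K_1=\frac{\rho(\Sigma',K_2^{-1})}{\tau'}\succeq\frac{\tau\,e^{-22w}}{\tau'p_2^2}\,\rho(AH^{-1}A^\top,P_2).
$$
The lemma follows. ∎

**Proof of Theorem 3.4.** For $D(\Sigma,\Sigma')\le t$, put
$$
X(\Sigma')=\Sigma^{-1/2}(\Sigma^{-1}+\Sigma'^{-1})^{-1}\Sigma^{-1/2}.
$$
It suffices to cover these matrices. They satisfy $X\preceq I$ and $|X|\ge e^{-2T}$. If $r>p/96$, Lemma 3.1(a) with $B=0$ and $h=p$ gives the result.

Assume therefore that $r\le p/96$. By invariance we may assume (3.1). We take $P_1,P_2,H$ from Lemmas 3.2 and 3.3. Call a finite set *small* if the logarithm of its size is $O(rT\log(e/\epsilon))$. Recall that $p_1/p_2<r$.

*Step 1: regularization.* Put
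$$
\bar K_2=K_2P_2,\qquad\bar K_1=K_1P_1+\min(K_1,I)(I-P_1),
$$
where the minimum is taken eigenvalue by eigenvalue. Put $\eta=\epsilon e^{-13T}$ and $\tilde K_a=\bar K_a+\eta I$ for $a=1,2$.

We have $\Sigma'\in\bar K_2\otimes\bar K_1+\mathcal S^+_{\le17r}$. Moreover, $\|\bar K_a\|_2\le e^{11T}$ and $\Sigma'\succeq e^{-T}I$. Hence
$$
0\preceq\tilde K_2\otimes\tilde K_1-\bar K_2\otimes\bar K_1\preceq\epsilon\Sigma' .
$$
So $\Sigma'$ is within distance $\epsilon$ of an element of $\tilde K_2\otimes\tilde K_1+\mathcal S^+_{\le17r}$.

*Step 2: the controlled parts.* Let $G_1=\tilde K_1^{-1}P_1+(I-P_1)/2$. Then $\tilde K_1^{-1}\in G_1+\mathcal S^+_{\le8r/p_2}$, and
$$
\|\log G_1\|_*\le\frac{4T}{p_2}+p_1,\qquad
\|\log\tilde K_2\|_*\le\frac{22T}{p_1}+p_2+\frac{8r}{p_1}\log\frac1\eta,\qquad
\|\log H\|_*\le2T .
$$
By Lemma 3.1(b), we can choose $G_{1,0}$, $K_{2,0}$ and $H_0$ from small sets, within distance $\epsilon$ of $G_1$, $\tilde K_2$ and $H$ respectively. Fix one such triple.

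*Step 3: the row factor.* Put $R_1=\rho(AH^{-1}A^\top,P_2)$, so that $R_1\preceq I$. Put $R=\rho(AH_0^{-1}A^\top,K_{2,0})\succ0$, which depends only on the fixed triple. Then
$$
e^{-\kappa w}R_1\preceq R\preceq e^{\kappa w}R_1+e^2\eta I .
$$
Since $\bar K_1\succeq K_1(I+K_1)^{-1}$ and $x/(1+x)$ is operator monotone, Lemma 3.3 gives $\bar K_1\succeq e^{-\kappa w}R_1$. Therefore $\tilde K_1^{-1}\preceq e^{\kappa w}R^{-1}$.

Let $h_1\ge\dots\ge h_r$ be the eigenvalues of $H$, and put $h_j=1$ for $j>r$. Put $k_0=\lfloor16r/p_2\rfloor$. For each $j$, we have $H^{-1}\succeq h_j^{-1}I-M$ with $M\in\mathcal S^+_{\le j-1}$. By Lemma 2.1(b), $R_1$ thus has at most $k_0+(j-1)p_2$ eigenvalues below $1/(2h_j)$. The product of its $p_1-k_0$ largest eigenvalues is then at least $2^{-p_1}|H|^{-p_2}$.

Let the columns of $U$ be orthonormal eigenvectors of $R$ for its $p_1-k_0$ largest eigenvalues. Since $p_1w=p_2T$,
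$$
G:=U^\top\tilde K_1^{-1}U\preceq G^*:=e^{\kappa w}U^\top R^{-1}U,\qquad\log|G^*|\lesssim p_2T .
$$
Both $U$ and $G^*$ are fixed. By Step 2, $G$ is within distance $\epsilon$ of a matrix $G'\in U^\top G_{1,0}U+\mathcal S^+_{\le8r/p_2}$. This matrix satisfies $G'\preceq eG^*$ and $\log|G'|\ge-\kappa T$.

Apply Lemma 3.1(a) after congruence by $(eG^*)^{-1/2}$, with $h=\lfloor8r/p_2\rfloor$ and $u=O(p_2T)$. It yields $G_0$ in a small set with $\delta(G,G_0)\le2\epsilon$.

Finally, $\tilde K_1\in UG^{-1}U^\top+\mathcal S^+_{\le k_0}$ by the Schur complement formula. It follows that $\Sigma'$ is within distance $4\epsilon$ of a matrix
$$
\Sigma''\in K_0+\mathcal S^+_{\le33r},\qquad K_0=K_{2,0}\otimes UG_0^{-1}U^\top,
$$
where $K_0$ ranges over a small set.

*Step 4: the low-rank term.* The Woodbury identity gives
$$
(\Sigma^{-1}+\Sigma''^{-1})^{-1}\in K_0(I+K_0)^{-1}+\mathcal S^+_{\le34r}.
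$$
For singular $K_0$ this follows by continuity. Hence $X(\Sigma'')=B+NN^\top$, where $B$ is determined by $K_0$ and $N$ has $34r$ columns. Also $X(\Sigma'')\preceq I$ and $|X(\Sigma'')|\ge e^{-2T-4p}$.

By Lemma 3.1(a), these matrices have a small $\epsilon$-net for each $K_0$. Since $\delta(X(\Sigma'),X(\Sigma''))\le4\epsilon$, we obtain a small $5\epsilon$-net. Replacing $\epsilon$ by $\epsilon/5$ completes the proof. ∎

### A.3 Proofs of the results from Section 5

**Lemma A.1.** *Let $\pi$ be a probability measure on orthogonal projections $P$ of rank $j$, with $1\le j<p$. Suppose that $\pi$ gives mass $O(\eta^{\nu})$ to every ball of radius $\eta$. Suppose that $\mathcal M$ contains matrices $\Sigma_{P,\eta}$, for $0<\eta<1$, at uniformly bounded Thompson distance from $I-P+\eta^2P$. If $nj\le\nu$, then $\mathcal R_n(\mathcal M)=\infty$.*

**Proof.** Fix $b>0$. Draw $P$ from $\pi$ and $\eta$ uniformly from $\{e^{-1},\dots,e^{-m}\}$. The implied constants below do not depend on $m$.

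The density of the data is at most $O(\eta^{-nj})$ times one fixed Gaussian density. Fix the data, and consider the pairs $(P,\eta)$ with $D(\Sigma_{P,\eta},\tilde\Sigma)\le b$. By (2.2), the corresponding matrices are at bounded Thompson distance from one another. So these pairs involve $O(1)$ values of $\eta$, and for each value the projections lie in a ball of radius $O(\eta)$.

The Bayes probability that the loss is at most $b$ is therefore $O(1/m)$. Let $m\to\infty$, and then $b\to\infty$. ∎

**Proof of Theorem 5.1.** (a) By (F1) and (F2), $LL^\top+\eta^2k(LL^\top)\in\mathcal P_r$ for almost every $L\in\mathbb R^{p\times r}$. Draw $L$ uniformly from a set of positive measure on which the singular values of $L$ and the eigenvalues of $k(LL^\top)$ are bounded away from $0$ and $\infty$. The null space of $L^\top$ has a bounded density on the Grassmannian. Apply Lemma A.1 with $j=p-r$ and $\nu=r(p-r)$.

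(b) We use a standard packing. For $u\ge v\ge1$, the spectral unit ball of $\mathbb R^{u\times v}$ contains at least $\max(3,e^{uv/\kappa})$ matrices $X$ whose squared Frobenius distances are of order $v$. Rescaled random sign matrices provide it. We combine it with Fano's lemma (Tsybakov, 2009, Theorem 2.5) for the metric $\sqrt D$. Let $c_0>0$ be a small absolute constant.

First take $u=\lceil p_1/2\rceil$, $v=\lfloor p_1/2\rfloor$ and
$$
\Sigma_X=I_{p_2}\otimes\begin{pmatrix}I&\theta X\\ \theta X^\top&I\end{pmatrix},\qquad\theta^2=\frac{c_0p_1}{np_2}\le c_0 .
$$
The pairwise values of $D$ and $\mathrm{KL}$ are of order $c_0p_1^2/n$. This gives the first term.

Let $r_0$ be the least integer exceeding $p_1/p_2+p_2/p_1$. If $r<4r_0$, then $pr\lesssim p_1^2$ and we are done. Otherwise, (F1) and (F2) provide $A_0\in\mathbb R^{p\times r_0}$ of full column rank such that $A_0A_0^\top$ is a core with a unique minimizer in (2.1).

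Consider $\Phi(A)=(\sum_iA_iA_i^\top,\sum_iA_i^\top A_i)$, a map into pairs of symmetric matrices with equal traces. A pair $(V,-W)$ annihilates the image of $d\Phi(A_0)$ exactly when $VA_{0,i}=A_{0,i}W$ for all $i$. By (F3), $\Phi$ is thus a submersion at $A_0$, as in Sung (2025).

Take $v=\lfloor r/4\rfloor$ and $u=p-r_0-v\ge p/2$. In an orthonormal basis of the orthogonal complement of the range of $A_0$, define
$$
L_X=\begin{pmatrix}I_v\\ \theta X\end{pmatrix},\qquad\theta^2=c_0\min(1,p/n).
$$
For large $\omega$, the equation $\Phi(A)=\Phi(A_0)-\Phi(L_X)/\omega$ has a solution $A=A_0+O(1/\omega)$. Then $L_XL_X^\top+\omega AA^\top$ is $\omega$ times a core, so $I+L_XL_X^\top+\omega AA^\top\in\mathcal P_r$.

The Thompson distance of this matrix from $I+L_XL_X^\top+\omega A_0A_0^\top$ tends to zero as $\omega\to\infty$. So the pairwise values of $D$ and $\mathrm{KL}$ tend to those of the matrices $I+L_XL_X^\top$, which are of order $\theta^2v$. Since $n\theta^2v\le2c_0uv$, Fano's lemma gives the second term. ∎

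**Proof of Proposition 5.2.** Put $k=\lfloor r/p_2\rfloor\le p_2$. Let $Z$ be a $p_1\times p_2$ matrix of rank $k$ and unit Frobenius norm. Let $\Pi$ project onto its column space, and put $P=\operatorname{vec}(Z)\operatorname{vec}(Z)^\top$. Then
$$
I-P+\eta^2P=I_{p_2}\otimes\big(I-(1-\eta^2)\Pi\big)+(1-\eta^2)\big(I_{p_2}\otimes\Pi-P\big).
$$
The last term is positive semi-definite of rank $kp_2-1\le r$, so this matrix is in $\mathcal Q_r$.

These projections $P$ form a manifold of dimension $\nu=k(p_1+p_2-k)-1$. Also $n<rp_1/(2p_2)\le kp_1$, so $n\le\nu$. Apply Lemma A.1 with $j=1$ and a smooth, compactly supported $\pi$. ∎

**Proof of Proposition 5.3.** Put $d=p_2$. Let $A_1,A_2$ be multiplication by $z_1,z_2$, from binary forms of degree $d-1$ to binary forms of degree $d$. Use the orthonormal bases $z_1^az_2^b/\sqrt{a!\,b!}$. Then $\sum_i A_iA_i^\top=dI$ and $\sum_i A_i^\top A_i=(d+1)I$, so $AA^\top$ is a core.

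If $VA_i=A_iW$ for symmetric $V,W$, then corresponding eigenspaces of $V$ and $W$ have dimensions in the ratio $(d+1):d$. Hence $V$ and $W$ are scalar, and (F3) gives uniqueness.

Take $\Sigma=(1-\lambda)AA^\top+\lambda I$. Generate the data for all $\lambda$ from the same factors and noise, and let $\lambda\to0$. Then $S\to AW_0A^\top$, where $W_0$ is the $2\times2$ sample covariance of the factors, with eigenvalues $w_1\ge w_2$.

Rotations of $(z_1,z_2)$ act orthogonally on both spaces of forms, so we may take $W_0$ diagonal. By (F1), the factors of $k(AW_0A^\top)$ are then $\operatorname{diag}(w_1^aw_2^{d-a})$ and $\operatorname{diag}(w_1^{-a'}w_2^{-(d-1-a')})$. By (F3), the log-eigenvalues of $k(S)$ converge to
$$
\log w_2+(a-a')\xi,\qquad\xi=\log(w_1/w_2),\quad0\le a\le d,\quad0\le a'\le d-1 .
$$
An interval of length $d\xi/4$ contains at most $d(d/4+1)\le p/2$ of these numbers. So for small $\lambda$, whatever $\tilde w$ is, at least $p/2$ log-eigenvalues of $\tilde w\,k(S)/\lambda$ exceed $d\xi/16$ in absolute value.

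Lemma 2.2 with $h=\lfloor p/8\rfloor$ gives $\liminf_{\lambda\to0}D(\Sigma,\tilde\Sigma)\gtrsim p\min(1,d^2\xi^2)$. With probability at least $1/2$ we have $\xi\gtrsim n^{-1/2}$. Fatou's lemma completes the proof. ∎

### A.4 Proof of the result from Section 6

**Proof of Theorem 6.1.** (a) Complete the $n$ observations to a matrix $L\in\mathbb R^{p\times r}$ satisfying (F2). For $\Sigma=LL^\top+\eta^2k(LL^\top)$ we have $\operatorname{tr}(\Sigma^{-1}S)\le1$, while $|\Sigma|\to0$ as $\eta\to0$.

(b) and (c). We show that the sublevel sets of $\ell$ on $\mathcal P_r$ are almost surely compact. Because $\mathcal P_r$ is a cone, this property persists when observations are added. So let $n=r+g$ with $g\in\{1,2\}$, and note that $q\le r$.

*Zero patterns.* We repeatedly use the following count. Suppose that changes of basis of the rows, columns and observations produce $z$ prescribed zeros. Suppose also that the pattern depends on subspaces ranging over a manifold of dimension less than $z$. Then the data lie in a null set.

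In particular, almost surely:

**(G)** No $q+1$ independent combinations of the observations have a common $a\times b$ zero block with $a/p_1+b/p_2>1$, in any bases of rows and columns.

Indeed, such a block has $a+b>p_2$, $p_1-a<bp_1/p_2$ and $p_2-b<ap_2/p_1$. Consider
$$
(q+1)ab-a(p_1-a)-b(p_2-b).
$$
For $q\ge2$, this is at least $ab(q+1-p_1/p_2-p_2/p_1)\ge ab/2\ge p_2/2$. For $q=1$, it equals $(a+b)(a+b-p_2)\ge p_2$. The choice of the combinations has dimension $(q+1)(n-q-1)\le(q+1)r<p_2/2$. This proves (G).

*A divergent sequence.* Suppose that $\ell$ is bounded above along a sequence in $\mathcal P_r$ that leaves every compact set. Rescaling so that $\operatorname{tr}(\Sigma^{-1}S)=p$ preserves both properties. Write $\Sigma=K^{1/2}(I+\Omega)K^{1/2}$, where $\Omega$ is a multiple of a core of rank at most $r$. Then $|K|\,|I+\Omega|$ is bounded.

If $\Omega$ were bounded along a subsequence, then (F2) and (F3) would confine $K$, and hence $\Sigma$, to a compact set. So $\|\Omega\|_2\to\infty$ and $|K|\to0$.

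Let $\alpha_1\ge\dots\ge\alpha_{p_1}$ and $\beta_1\ge\dots\ge\beta_{p_2}$ be the eigenvalues of $K_1^{-1/2}$ and $K_2^{-1/2}$. Express the data in the corresponding eigenbases. Rotate the observations into $X_1,\dots,X_n$ so that the whitened matrices $Z_k=(\alpha_i\beta_jX_{k,ij})$ are orthogonal, with norms $s_1\le\dots\le s_n$.

Pass to a subsequence along which $X_k\to\bar X_k$ and $Z_k/s_k\to\bar Z_k$. We may also assume that all products and ratios used below converge in $[0,\infty]$. The $\bar X_k$ are obtained from the data by orthogonal changes of basis. Let $m$ be the number of bounded $s_k$.

Since $\operatorname{tr}(\Sigma^{-1}S)=p$, each $Z_k$ stays at bounded distance from the range of $\Omega$. Hence one $r$-dimensional space contains both the range of the core $\lim p\,\Omega/\operatorname{tr}\Omega$ and the orthonormal matrices $\bar Z_k$ with $k>m$. In particular, $m\ge g$. For $m\le j\le n$, the span of the $\bar Z_k$ with $k>j$ has codimension $j-g$ in this space. Lemma 2.1(c) gives
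$$
\dim\sum_{k>j}\bar Z_kV\ge\Big(\frac{p_1}{p_2}-j+g\Big)\dim V\qquad(V\subset\mathbb R^{p_2}).\tag{A.1}
$$

Next,
$$
\int_0^1\log\big(\alpha_{\lceil up_1\rceil}\beta_{\lceil(1-u)p_2\rceil}\big)\,du=-\frac{\log|K|}{2p}\to\infty .
$$
So $\alpha_a\beta_b\to\infty$ for some $a,b$ with $a/p_1+b/p_2>1$. The matrices $\bar X_1,\dots,\bar X_m$ vanish on the leading $a\times b$ block. By (G), $m\le q$.

*The least amplified columns.* Put $l=q+g$, and let $j$ be the number of indices $k$ with $s_k/s_l\to0$. Then $m\le j<l$. Define two index sets:

- $V$ consists of the columns $i'$ for which $\beta_{i'}/\beta_{p_2}$ is bounded. Put $v=|V|$ and $b=p_2-v$.
- $U$ consists of the rows $i$ for which $\alpha_i\beta_{p_2}/s_l\not\to0$. Put $a=|U|$.

For $k>j$, the columns of $\bar Z_k$ indexed by $V$ vanish outside the rows $U$. So (A.1) gives $a\ge\phi v$, where $\phi=p_1/p_2-j+g>0$.

The inequality $|X_{k,ii'}|\le s_k/(\alpha_i\beta_{i'})$ yields the following zeros on the rows $U$:

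- $\bar X_1,\dots,\bar X_j$ vanish in all columns.
- $\bar X_{j+1},\dots,\bar X_l$ vanish in the columns outside $V$.

Suppose that $j\le l-2$. Put $\sigma=q-p_1/p_2\in[0,1)$, so that $\phi+\sigma=l-j\ge2$ and $\phi>1$. The number of zeros, minus the dimensions of the choices of $U$ and $V$, is
$$
\begin{aligned}
a\big(jp_2+(l-j)b\big)-a(p_1-a)-bv&=a(gp_2+\sigma b+a-\phi v)-bv\\
&\ge v(\phi p_2+\sigma b-b)\ \ge\ v\big(v+(l-j-1)b\big)\ \ge\ p_2 .
\end{aligned}
$$
The flag of combinations has dimension $l(n-l)+j(l-j)\le(q+2)(r-q)+q^2<p_2$. So this case has probability zero.

It remains to treat $j=l-1$, in which $q+g-1$ combinations have a common zero row. If $g=2$, this contradicts (G), and (b) is proved. If $g=1$, the pattern has $qp_2$ zeros and depends on $p_1-1+q(n-q)\le p_1-1+qr$ parameters. It has probability zero when $qp_2-p_1\ge qr$.

*Square matrices.* Finally, let $p_1=p_2=d$ and $g=1$, so that $m=1$. Apply (A.1) with $j=1$ to the span of the last $i$ columns. Some $\bar Z_k$ with $k\ge2$ has a non-zero entry in one of these columns and in a row of index at least $i$. Hence $s_2/(\alpha_i\beta_{d+1-i})$ is bounded for every $i$. Now
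$$
|X_2+zX_1|=\frac{s_2^d}{\prod_i\alpha_i\beta_i}\,\Big|\frac{Z_2+zZ_1}{s_2}\Big| ,
$$
where the first factor is bounded and $Z_1/s_2\to0$. Therefore $|\bar X_2+z\bar X_1|$ does not depend on $z$.

If this constant is zero, Kronecker's canonical form for singular pencils gives a zero block with $a+b>d$, contradicting (G). Otherwise $\bar X_2^{-1}\bar X_1$ is nilpotent, which is a condition of codimension $d$. It depends on a flag of combinations of dimension $2n-3<d$, and so it has probability zero. ∎

## References

Barron, A. R., Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

Derksen, H., Makam, V. (2021). Maximum likelihood estimation for matrix normal models via quiver representations. *SIAM J. Appl. Algebra Geom.* 5.

Dirksen, S. (2015). Tail bounds via generic chaining. *Electron. J. Probab.* 20.

Drton, M., Kuriki, S., Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. *Ann. Statist.* 49.

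Franks, C., Oliveira, R., Ramachandran, A., Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

He, H., Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Hoff, P., McCormack, A., Zhang, A. R. (2023). Core shrinkage covariance estimation for matrix-variate data. *J. R. Stat. Soc. Ser. B* 85.

Soloveychik, I., Trushin, D. (2016). Gaussian and robust Kronecker product covariance estimation: existence and uniqueness. *J. Multivariate Anal.* 149.

Sra, S. (2016). Positive definite matrices and the S-divergence. *Proc. Amer. Math. Soc.* 144.

Sung, B. (2025). Covariance estimation for matrix-variate data via fixed-rank core covariance geometry. arXiv:2512.01070.

Sung, B., Hoff, P. D. (2025). Testing separability of high-dimensional covariance matrices. arXiv:2506.17463.

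Tipping, M. E., Bishop, C. M. (1999). Probabilistic principal component analysis. *J. R. Stat. Soc. Ser. B* 61.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Wiesel, A. (2012). Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.* 60.

Wong, W. H., Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34.

Zhang, Y., Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
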